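\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\p}{\partial}
\newcommand{\rot}{\operatorname{\mathbf{rot}}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\begin{document}
\title{\textbf{The Minimal Time of Observation from Sets of Positive Hausdorff Dimension for 2-D Stokes Equations with the Zero-Vorticity Slip Condition}}
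\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the 2-D Stokes equations with the zero-vorticity slip condition in a bounded, simply connected $C^3$ domain. The velocity is measured on an interior compact set of positive Hausdorff dimension, for instance an arc or a Cantor set. We prove that the minimal time of observability is exactly the one given by a quantitative Fattorini--Hautus test. For almost every position of the set this time is zero, and a set of times of positive measure suffices. For concentric circles in a disc it takes every value in $[0,+\infty]$. Null controllability and the bang-bang property are deduced for almost every position. The proof also shows that the planar Dirichlet heat equation is observable from the solution and its gradient on any interior compact set of positive dimension.
\end{abstract}

\noindent{\bf Keywords.} Stokes equations, observability estimate, Hausdorff dimension, Fattorini--Hautus test, minimal time\\

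\noindent\textbf{AMS Subject Classifications.} 93B07, 35Q30, 35B60

\section{Introduction and Main Results}

Throughout, $\Omega$ is a bounded, simply connected planar domain of class $C^3$, with outer unit normal $\mathbf n$. Write $\rot\bu=\p_1u_2-\p_2u_1$ and $\curl\psi=(\p_2\psi,-\p_1\psi)$. We study the system
\begin{equation}\label{stokes}
\begin{cases}
\bu_t-\Delta\bu-\nabla p=0,\quad\nabla\cdot\bu=0&\text{in }\Omega\times(0,\infty),\\
\rot\bu=0,\quad\bu\cdot\mathbf n=0&\text{on }\p\Omega\times(0,\infty).
\end{cases}
\end{equation}

Liu and Zhang \cite{LZ} proved that \eqref{stokes} is observable from $\omega\times E$ when $\omega\neq\emptyset$ is open and $E$ is a set of times of positive measure. They derived this from a H\"older estimate for $\bu(t)$ in terms of its restriction to $\omega$ at the same instant. For the no-slip condition, a spectral inequality was obtained in \cite{CL}, and observability from sets of positive Lebesgue measure in \cite{CSZ}.

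Sets of measure zero have been studied for the heat equation. After the work of Burq and Moyano \cite{BM}, Green, Le Balc'h, Martin and Orsoni \cite{GLMO} showed that in a planar domain every set of Hausdorff dimension greater than one is an observation set. Logarithmic refinements are given in \cite{HWW,Xie}. Nodal lines show that the threshold is sharp. Below it, \cite{GLMO} constructs observation sets of product form, and leaves open the case of a line of irrational slope in a square. Galkowski and L\'eautaud \cite{GL} proved observability from both Cauchy data on an interior hypersurface. In one space dimension, Dolecki \cite{Do} found that observation at a point requires a minimal time, which is read off from the eigenfunctions and vanishes for almost every point.

Liu and Zhang draw attention to the difference between the nodal set of the vorticity and that of the velocity. The latter is cut out by two equations, so one expects it to be discrete. This suggests our question: \emph{can $\omega$ be replaced by a curve, or by a set of arbitrarily small positive dimension?} We find that Dolecki's description holds for every such set.

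Some notation is needed. Let $L^2_\sigma(\Omega)$ be the space of divergence-free $L^2$ fields tangent to $\p\Omega$. The $L^2(\Omega)$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. For a compact set $K\subset\Omega$, put $\|\bv\|_K=\max_K|\bv|$. Let $A$ be the Stokes operator of \eqref{stokes}, with eigenvalues $0<\lambda_1\leq\lambda_2\leq\cdots$ and orthonormal eigenfields $\be_n$. Set
\[
X_n=\operatorname{span}\{\be_k:\ |\lambda_k-\lambda_n|\leq1\},
\]
\begin{equation}\label{hautus}
h_n(K)=\min\big\{\|(A-\lambda_n)\bv\|+\|\bv\|_K:\ \bv\in X_n,\ \|\bv\|=1\big\}.
\end{equation}
Thus $h_n(K)=0$ exactly when an eigenfield with eigenvalue $\lambda_n$ vanishes on $K$. If this happens for some $n$, put $T_0(K)=+\infty$. Otherwise put
\begin{equation}\label{T0}
T_0(K)=\limsup_{n\to\infty}\frac1{\lambda_n}\log^+\frac1{h_n(K)}.
\end{equation}
We identify $\mathbb R^2$ with $\mathbb C$. A rigid motion is a map $g(x)=b+e^{i\theta}x$, and ``almost every'' refers to the Haar measure $db\,d\theta$. The letters $N$ and $c$ denote positive constants which may change from line to line. They never depend on the solution, on $n$, or on the frequency $\mu$ introduced below.

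\begin{theorem}\label{main}
Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected $C^3$ domain, and let $K\subset\Omega$ be a compact set of positive Hausdorff dimension. Below, $\bu$ ranges over the solutions of \eqref{stokes} with $\bu(0)\in L^2_\sigma(\Omega)$.

\noindent$(i)$ If $T>T_0(K)$, there is $N=N(\Omega,K,T)$ such that
\begin{equation}\label{obs}
\|\bu(T)\|\leq N\int_0^T\|\bu(t)\|_K\,dt.
\end{equation}
If $0<T<T_0(K)$, there is no such constant.

\noindent$(ii)$ Suppose that for each $\gamma>1$ there is $N_\gamma$ with
\begin{equation}\label{H}
h_n(K)\geq\exp\big(-N_\gamma\lambda_n^{\gamma/2}\big)\quad\text{for all }n.
\end{equation}
Then for every $T>0$ and every $E\subset(0,T)$ of positive measure there is $N=N(\Omega,K,E,T)$ such that
\begin{equation}\label{obsE}
\|\bu(T)\|\leq N\int_E\|\bu(t)\|_K\,dt.
\end{equation}
For $E=(0,T)$, $T\leq1$ and any $\beta>1$, the constant can be taken to be $\exp(N(\Omega,K,\beta)T^{-\beta})$.

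\noindent$(iii)$ For almost every rigid motion $g$ with $gK\subset\Omega$, the set $gK$ satisfies \eqref{H}. In particular $T_0(gK)=0$.

\noindent$(iv)$ If $\|\bu(t)\|_K$ is replaced by $\|\bu(t)\|_K+\|\rot\bu(t)\|_K$, the conclusions of $(ii)$ hold without the assumption \eqref{H}.
\end{theorem}

The proof has three parts. $(a)$ At frequencies below $\mu$, either the velocity on $K$ already controls the flow, or a piece of $K$ lies extremely close to an analytic curve. In both cases one more scalar measurement is enough, namely the vorticity at a point $x_\mu\in K$. $(b)$ A duality argument removes one scalar measurement at the price of the numbers $1/h_n(K)$. $(c)$ The point $x_\mu$ does not depend on $\Omega$. Hence the approximate eigenfields that stagnate on different copies of $K$ are locally almost congruent, and this cannot happen for many copies.

We add some comments.
\begin{itemize}
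\item Tests such as \eqref{hautus} go back to Fattorini \cite{Fa}. Their quantitative forms are known necessary conditions for observability, and their sufficiency has been studied in \cite{DM,ABGM}; see also \cite{Ol} for the use of the test in compactness-uniqueness arguments. The content of $(i)$ is sufficiency. We assume no gap between eigenvalues, and $\sum1/\lambda_n=\infty$, so the classical moment method does not apply.

\item The one-time estimate of \cite{LZ} cannot be used here. Let $K$ be a short segment. By counting dimensions, there is a unit combination $\bv$ of eigenfields with $\lambda_n\leq\mu^2$ whose restriction to $K$ vanishes to order $c\mu^2$ at the midpoint. Lemma~\ref{analytic} below then gives $\|\bv\|_K\leq e^{N\mu-c\mu^2}$.

\item The word ``almost'' cannot be dropped from $(iii)$: for concentric circles in a disc, $T_0$ takes all values in $[0,+\infty]$. In contrast, a broken line with a corner satisfies \eqref{H} in every position (Section~\ref{examples}).

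\item In \cite[Remark 1.6]{GLMO} it is asked whether the result of \cite{GL} extends to all sets of dimension greater than $d-2$ in $\mathbb R^d$. Corollary~\ref{heat} gives a positive answer for $d=2$, with the solution and its full gradient observed.

\item The argument uses the particular slip condition in \eqref{stokes}, for which the stream function solves the heat equation. It does not cover other Navier conditions. We do not know whether $\beta=1$ is allowed for almost every position.
\end{itemize}

Section 2 collects the tools. Section 3 carries out $(a)$. Section 4 carries out $(b)$ and $(c)$ and ends with the proof of Theorem~\ref{main}. Section 5 gives examples and applications. Three standard lemmas are proved in the Appendix.

\section{Some Preliminaries}

The map $\curl$ is an isometry from $H^1_0(\Omega)$, normed by $\|\nabla\psi\|$, onto $L^2_\sigma(\Omega)$. It takes solutions of the Dirichlet heat equation to solutions of \eqref{stokes} (see \cite[Sections 2 and 3]{LZ}). Therefore the $\lambda_n$ are the Dirichlet eigenvalues of $\Omega$, and $\be_n=\lambda_n^{-1/2}\curl\varphi_n$, where the $\varphi_n$ are orthonormal Dirichlet eigenfunctions. By Weyl's law, $cn\leq\lambda_n\leq Nn$. We write $S(t)=e^{-tA}$ and, for $\mu\geq3$,
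\[
\ell=\log\mu,\qquad\Sigma_\mu=\operatorname{span}\{\varphi_n:\lambda_n\leq\mu^2\},\qquad Y_\mu=\curl\Sigma_\mu.
\]
If $\bv=\curl\psi\in Y_\mu$, then $\rot\bv=-\Delta\psi\in\Sigma_\mu$, $A\bv=\curl\rot\bv$ and $\|\rot\bv\|\geq\lambda_1^{1/2}\|\bv\|$. The disc with center $x$ and radius $r$ is $D(x,r)$.

We use the spectral inequality of \cite{LR,JL}; see \cite[Theorem 3]{AEWZ} for boundaries of finite smoothness.

\begin{lemma}\label{spectral}
For each disc $\omega\subset\Omega$ there is $N$ such that $\|\varphi\|\leq e^{N\mu}\sup_\omega|\varphi|$ for all $\mu\geq3$ and $\varphi\in\Sigma_\mu$.
\end{lemma}

The next three lemmas are proved in the Appendix. Logarithmic capacity is denoted by $\capa$.

\begin{lemma}\label{two}
Let $0<\delta\leq1/2$ and $L\geq0$. Consider either of the following situations:

\noindent$(a)$ $O\subset\mathbb C$ is bounded, convex and open, $Z\subset Q\subset O$ are compact, and $\capa Z\geq\delta$;

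\noindent$(b)$ $Q\subset\mathbb R^d$ is compact and convex, $O$ is a neighborhood of $Q$ in $\mathbb C^d$, and $Z\subset Q$ has Lebesgue measure at least $\delta$.

\noindent Let $F$ be holomorphic in $O$ with values in a Banach space. If $|F|\leq M$ in $O$ and $|F|\leq Me^{-L}$ on $Z$, then
\[
|F|\leq M\exp\big(-cL/\log(1/\delta)\big)\quad\text{on }Q,\qquad c=c(O,Q).
\]
\end{lemma}

\begin{lemma}\label{frostman}
Let $K\subset\mathbb R^2$ be compact and of positive Hausdorff dimension. There are $s\in(0,1)$, a probability measure $\sigma$ on $K$, and a compact set $K'\subset K$ with $\sigma(K')>0$, such that
\begin{equation}\label{fr1}
\int|x-y|^{-s}\,d\sigma(y)\leq N\quad\text{for all }x\in\mathbb R^2,
\end{equation}
\begin{equation}\label{fr2}
\capa\big(K\cap\overline{D(x,r)}\big)\geq cr^{3/s}\quad\text{for }x\in K',\ 0<r\leq1.
\end{equation}
\end{lemma}

By \eqref{fr1}, each neighborhood of a point of $\operatorname{supp}\sigma$ meets $K$ in a set of positive dimension.

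\begin{lemma}\label{analytic}
Let $B$ be an operator of norm at most $2$ on a Hilbert space, and let $V$ be a smooth function with values in this space which satisfies
\begin{equation}\label{helm}
-\Delta V=\mu^2BV
\end{equation}
in $D(x,\rho)$. Then $V$ extends holomorphically to the ball of radius $c\rho$ about $x$ in $\mathbb C^2$, and there
\[
|V|\leq N\rho^{-1}e^{2\mu\rho}\|V\|_{L^2(D(x,\rho))}.
\]
The constants are absolute.
\end{lemma}

From now on, $H$ is the space of real square-summable sequences $(a_j)_{j\geq0}$, complexified when necessary, and $(Ba)_j=2a_{j+1}$. The \emph{chain} of $\psi\in\Sigma_\mu$, or of $\bv=\curl\psi$, is
\[
V=\big(2^{-j}\mu^{-2j}(-\Delta)^j\psi\big)_{j\geq0}.
\]
It solves \eqref{helm} in $\Omega$, and $\|V\|_{L^2(\Omega)}\leq2\|\psi\|\leq N\|\bv\|$. Its components satisfy
\begin{equation}\label{chain}
|\nabla V_j|=2^{-j}|\mu^{-2j}A^j\bv|,\qquad(BV)_j=2^{-j}\mu^{-2}\rot(\mu^{-2j}A^j\bv).
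\end{equation}
Lemma~\ref{analytic}, with $\rho$ comparable to $1/\mu$, gives on each compact subset of $\Omega$
\begin{equation}\label{chainbound}
|\p^\alpha V|\leq N_\alpha\mu^{1+|\alpha|}\|\bv\|.
\end{equation}

Given $R>0$, let $D_k=D(0,kR)$. Let $\cV_\mu$ be the set of real $H$-valued solutions of \eqref{helm} in $D_4$ with $|V|\leq1$. This class does not involve $\Omega$, and it is stable under $V\mapsto BV/2$. Let $\mu$ be large and $V\in\cV_\mu$. By Lemma~\ref{analytic},
\begin{equation}\label{local}
|\p^\alpha V|\leq N_\alpha\mu^{|\alpha|}\quad\text{in the complex $c/\mu$-neighborhood of }D_3,
\end{equation}
and $|V|\leq e^{N\mu}$ in a fixed complex neighborhood of $\overline{D_2}$. Hence Lemma~\ref{two}$(b)$ gives, for fixed $a\geq1$ and any $x\in\overline{D_1}$,
\begin{equation}\label{three}
|V|\leq e^{-L}\ \text{on }D(x,\mu^{-a})\quad\Longrightarrow\quad|V|\leq e^{N\mu-cL/\ell}\ \text{on }D_2.
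\end{equation}

By an \emph{observation} we mean a linear map $\cC$, defined on the fields $S(t)\bv$ with $t>0$ and taking values in a Banach space, such that
\begin{equation}\label{adm}
|\cC S(t)\bv|\leq Nt^{-1}\|\bv\|\quad\text{for }0<t\leq1.
\end{equation}
Taking $t=\mu^{-2}$, we get
\begin{equation}\label{bern}
|\cC\bv|\leq N\mu^2\|\bv\|\quad\text{for }\bv\in Y_\mu.
\end{equation}
The components of $S(t)\bv$ and its stream function solve the heat equation in $\Omega$. By interior estimates, the restrictions to $K$ of the velocity, the vorticity and the stream function are observations. The same estimates give
\begin{equation}\label{half}
\|S(t)\bv\|_K\leq Nt^{-1/2}\|\bv\|\quad\text{for }0<t\leq1.
\end{equation}

\begin{lemma}\label{time}
Let $\cC$ be an observation, $1<\gamma<2$, $\tau=\mu^{\gamma-2}$ and $\Lambda\geq0$. Let $\bv\in Y_\mu$ with $\|\bv\|=1$, and let $J\subset(0,\tau)$ with $|J|\geq\tau/2$. If $\int_J|\cC S(t)\bv|\,dt\leq e^{-\Lambda\mu^\gamma}$, then
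\[
|\cC S(t)\bv|\leq e^{(N-c\Lambda)\mu^\gamma}\quad\text{for }t\in\mathbb C,\ |t|\leq3\tau.
\]
Here $N$ and $c$ depend only on the constant in \eqref{adm}.
\end{lemma}

\begin{proof}
The function $F(t)=\cC S(t)\bv$ is entire. By \eqref{bern}, $|F|\leq N\mu^2e^{4\mu^\gamma}$ for $|t|<4\tau$. By Chebyshev's inequality, $|F|\leq4\mu^2e^{-\Lambda\mu^\gamma}$ on a compact subset of $[0,\tau]$ of length at least $\tau/4$. The capacity of such a set is at least a quarter of its length \cite{Ra}. Apply Lemma~\ref{two}$(a)$ to $F(\tau\,\cdot)$.
\end{proof}

\section{Unique Continuation Estimates}

The following local result is the main step of the paper. Its proof combines the weighted $\bar\p$-inequality of Carleman and H\"ormander \cite{Ho} with Vekua's complex characteristic variables \cite{Ve}. Weights with logarithmic poles were used in a related way by Donnelly and Fefferman \cite{DF} to count singular points of eigenfunctions.

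\begin{prop}\label{key}
Let $K\subset\overline{D_1}$ be compact and of positive Hausdorff dimension. For each $\mu\geq\mu_0(K,R)$ there is $x_\mu\in K$ with the following property. If $V\in\cV_\mu$ and
\begin{equation}\label{hyp}
\max_K|\nabla V|\leq\varepsilon,\qquad|BV(x_\mu)|\leq\varepsilon,\qquad\text{where }\varepsilon=e^{-\mu\ell^6},
\end{equation}
then $|BV|\leq e^{-\mu\ell^3}$ on $D_2$.
\end{prop}

\begin{proof}
We may assume that there is $V_*\in\cV_\mu$ with
\[
\max_K|\nabla V_*|\leq\varepsilon\quad\text{and}\quad\sup_{D_2}|BV_*|>e^{-\mu\ell^3},
\]
since otherwise any point of $K$ will do. By Lemma~\ref{analytic} and \eqref{three}, for each fixed $a\geq1$,
\begin{equation}\label{lower}
\|BV_*\|_{L^2(D(x,\mu^{-a}))}\geq e^{-N\mu\ell^4}\quad\text{for all }x\in K.
\end{equation}
Take $s$, $\sigma$ and $K'$ from Lemma~\ref{frostman}, and put $\rho=\mu^{-4/s}$. Throughout, $\mu$ is large.

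\medskip
\noindent\emph{Step 1. Choice of the point.} Let $\p$ and $\bar\p$ be the Wirtinger derivatives, and set $W=(\mu^{-1}\p V_*,BV_*)$. Then $\bar\p W=(-\mu BV_*/4,\,B\bar\p V_*)$. Since $V_*$ is real, $|\bar\p V_*|=|\p V_*|$. Hence
\begin{equation}\label{dbar}
|\bar\p W|\leq2\mu|W|.
\end{equation}
Cover $K'$ by $N\mu^2$ discs of radius $1/\mu$ centered on $K'$. For one of the centers $x_0$, the set $K'\cap\overline{D(x_0,1/\mu)}$ has $\sigma$-measure at least $c\mu^{-2}$. Let $\nu$ be the restriction of $\sigma$ to this set, normalized to have mass one. Define
\[
U(x)=\int\log\frac1{\mu|x-y|}\,d\nu(y),\qquad\Phi=\Lambda U+5\mu^2|x-x_0|^2,\qquad\Lambda=\mu\ell^5.
\]
For $t,t'>0$ we have $|\log t-\log t'|\leq s^{-1}(|t-t'|/\min(t,t'))^s$. With \eqref{fr1}, this gives $|U(x)-U(x')|\leq N\mu^2|x-x'|^s$. So $\Phi$ is continuous, and its oscillation on $D(x,\rho)$ is at most $1$ when $x\in\operatorname{supp}\nu$. Also $\Delta\Phi=20\mu^2-2\pi\Lambda\nu$.

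For smooth compactly supported $f$,
\begin{equation}\label{carleman}
\frac12\int|f|^2e^{2\Phi}\,d(\Delta\Phi)\leq\int|\bar\p f|^2e^{2\Phi}\,dx.
\end{equation}
Indeed, for smooth $\Phi$ the operator $\mathcal P=e^\Phi\bar\p e^{-\Phi}$ satisfies $\mathcal P^*\mathcal P-\mathcal P\mathcal P^*=\frac12\Delta\Phi$. The case at hand follows by mollifying $\Phi$.

Take $f=\chi W$, where $\chi$ is supported in $D(x_0,5/\mu)$, equals $1$ on $D(x_0,4/\mu)$, and has $|\nabla\chi|\leq N\mu$. On the support of $\nabla\chi$ we have $U\leq-\log3$, and $|W|\leq N$ by \eqref{local}. Thus \eqref{dbar} and \eqref{carleman} give
\[
10\mu^2\int|f|^2e^{2\Phi}dx-\pi\Lambda\int|W|^2e^{2\Phi}d\nu\leq8\mu^2\int|f|^2e^{2\Phi}dx+N9^{-\Lambda}.
\]
On $D(x_0,1/\mu)$ we have $U\geq-\log2$, so \eqref{lower} gives $\int|f|^2e^{2\Phi}dx\geq4^{-\Lambda}e^{-N\mu\ell^4}$. The last term can therefore be absorbed. Since $\pi\Lambda\leq\mu^2$, we obtain
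\[
\int_{D(x_0,4/\mu)}|W|^2e^{2\Phi}dx\leq\int|W|^2e^{2\Phi}d\nu.
\]
By the bound on the oscillation of $\Phi$,
\[
\int\|W\|^2_{L^2(D(x,\rho))}e^{2\Phi(x)}\,d\nu(x)\leq N\int|W(x)|^2e^{2\Phi(x)}\,d\nu(x).
\]
Hence there is $x_\mu\in K'$ with $\|W\|_{L^2(D(x_\mu,\rho))}\leq N|W(x_\mu)|$. Put $m_*=|BV_*(x_\mu)|$. Because $|\p V_*(x_\mu)|\leq\varepsilon$, it follows from \eqref{lower} that
\begin{equation}\label{good}
m_*\geq e^{-N\mu\ell^4},\qquad\|W\|_{L^2(D(x_\mu,\rho))}\leq Nm_*.
\end{equation}

\noindent\emph{Step 2. Near $x_\mu$, the set $K$ is close to an analytic curve.} In $\mathbb C^2$ we use the coordinates $z=x_1+ix_2$ and $\zeta=x_1-ix_2$, with the origin moved to $x_\mu$. The real plane is $\{\zeta=\bar z\}$, and \eqref{helm} reads $V_{z\zeta}=-\kappa V$ with $\kappa=\mu^2B/4$. Define the scalar holomorphic function
\[
G(z,\zeta)=-\frac4{\mu^2m_*^2}\big\langle\p_zV_*(z,\zeta)-\p_zV_*(0,0),\,BV_*(0,0)\big\rangle_H.
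\]
Then $G(0,0)=0$ and $G_\zeta(0,0)=1$. By \eqref{good} and Lemma~\ref{analytic}, applied to $\p V_*$, we have $|G|\leq N\rho^{-1}$ for $|z|,|\zeta|\leq c\rho$. Cauchy's estimates give
\[
|G_\zeta-1|\leq\tfrac12,\qquad|G_z|\leq N\rho^{-2}\qquad\text{for }|z|,|\zeta|\leq\rho^4.
\]
Put $r=\rho^7$. For $|z|<r$, the map $\zeta\mapsto\zeta-G(z,\zeta)$ is a contraction of $\{|\zeta|\leq\rho^4\}$ into its interior. Its fixed point $\Gamma(z)$ is holomorphic in $z$, and
\[
\Gamma(0)=0,\quad|\Gamma|\leq\rho^4,\quad|\Gamma'|\leq N\rho^{-2},\quad|\zeta-\Gamma(z)|\leq2|G(z,\zeta)|\ \text{ for }|\zeta|\leq\rho^4.
\]
At points of $K$ we have $|G(z,\bar z)|\leq N\varepsilon/m_*$. Therefore
\begin{equation}\label{near}
|\bar z-\Gamma(z)|\leq\varepsilon^{1/2}\quad\text{for }z\in K,\ |z|<r.
\end{equation}

\noindent\emph{Step 3. The Cauchy problem on the curve.} Let $V\in\cV_\mu$ satisfy \eqref{hyp}. By \eqref{local}, the holomorphic function $z\mapsto(\nabla V)(z,\Gamma(z))$ is bounded by $N\mu$ for $|z|<r$. By \eqref{local} and \eqref{near}, it is bounded by $N\mu^2\varepsilon^{1/2}$ on $K\cap\{|z|\leq r/2\}$. By \eqref{fr2}, this set has capacity at least $\mu^{-N}$. After rescaling, Lemma~\ref{two}$(a)$ yields
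\[
|(\nabla V)(z,\Gamma(z))|\leq\delta:=e^{-c\mu\ell^5}\quad\text{for }|z|\leq r/2.
\]
Put $w=BV$, $a(z)=w(z,\Gamma(z))$ and $b(z)=w_z(z,\Gamma(z))$. For $|z|\leq r/2$ we have $|b|\leq2\delta$ and $|a'|\leq N\rho^{-2}\delta$. Since $|a(0)|\leq\varepsilon$, it follows that $|a|\leq\delta$. Consider the moments
\[
M_k(z)=\int_0^{\Gamma(z)}w(z,\eta)\frac{\eta^k}{k!}\,d\eta,\qquad k\geq0.
\]
They vanish at $z=0$ and are bounded uniformly in $k$. Differentiating, integrating by parts in $\eta$, and using $w_{z\zeta}=-\kappa w$, we find
\[
M_k'=a\,\Gamma'\,\frac{\Gamma^k}{k!}+b\,\frac{\Gamma^{k+1}}{(k+1)!}+\kappa M_{k+1}.
\]
So $M=\sup_k\sup_{|z|\leq r/2}|M_k(z)|$ satisfies $M\leq r(N\rho^{-2}\delta+\mu^2M)$, and $M\leq\delta$.

Next, $w_z(z,0)=b(z)+\kappa M_0(z)$. Integration gives $|w(z,0)|\leq\delta$ for $|z|\leq r/2$. As $w$ is real on the real plane, $w(0,\zeta)=\overline{w(\bar\zeta,0)}$ obeys the same bound. Finally,
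\[
w(z,\zeta)=w(z,0)+w(0,\zeta)-w(0,0)-\kappa\int_0^z\!\!\int_0^\zeta w,
\]
which implies $|w|\leq4\delta$ for $|z|,|\zeta|\leq r/2$. By \eqref{three}, $|BV|\leq e^{N\mu-c\mu\ell^4}\leq e^{-\mu\ell^3}$ on $D_2$.
\end{proof}

For the Stokes equations, Proposition~\ref{key} says that at low frequencies only one scalar measurement is missing.

\begin{prop}\label{onesensor}
Let $K\subset\Omega$ be compact and of positive Hausdorff dimension, and let $1<\gamma<2$. There are $N$ and $\mu_1$ such that for each $\mu\geq\mu_1$ some $x_\mu\in K$ satisfies, with $\tau=\mu^{\gamma-2}$,
\begin{equation}\label{low}
\|\bv\|\leq e^{N\mu^\gamma}\int_0^\tau\big(\|S(t)\bv\|_K+|(\rot S(t)\bv)(x_\mu)|\big)\,dt\quad\text{for }\bv\in Y_\mu.
\end{equation}
Moreover, for each $n$ there is $y_n\in K$ such that
\begin{equation}\label{quasi}
\|\bv\|\leq e^{N\lambda_n^{\gamma/2}}\big(\|(A-\lambda_n)\bv\|+\|\bv\|_K+|\rot\bv(y_n)|\big)\quad\text{for }\bv\in X_n.
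\end{equation}
\end{prop}

\begin{proof}
Place the origin in $\operatorname{supp}\sigma$ and choose $R$ with $\overline{D_5}\subset\Omega$. Let $x_\mu$ be given by Proposition~\ref{key} for $K\cap\overline{D_1}$. Put $\cC\bv=(\bv|_K,\rot\bv(x_\mu))$. This is an observation, with a constant independent of $\mu$.

Suppose that $\|\bv\|=1$ and that the integral in \eqref{low} is at most $e^{-\Lambda\mu^\gamma}$. If $\Lambda$ is a large constant, Lemma~\ref{time} gives $|\cC S(t)\bv|\leq e^{-\mu^\gamma}$ for complex $|t|\leq\tau$. By Cauchy's estimates,
\[
|\cC\mu^{-2j}A^j\bv|\leq j!\,\mu^{-\gamma j}e^{-\mu^\gamma}\leq e^{-\mu^\gamma}\quad\text{for }j\leq\mu^\gamma.
\]
For larger $j$, \eqref{bern} bounds the left side by $N\mu^2$. By \eqref{chain}, the chain $V$ of $\bv$ satisfies
\[
\max_K|\nabla V|+|BV(x_\mu)|\leq N\mu^22^{-\mu^\gamma}\leq e^{-\mu\ell^6}
\]
for large $\mu$. In view of \eqref{chainbound}, Proposition~\ref{key} applies to $V/(N\mu)$. It gives $|\rot\bv|\leq N\mu^3e^{-\mu\ell^3}$ on $D_2$. For large $\mu$ this contradicts Lemma~\ref{spectral}, and \eqref{low} follows.

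For \eqref{quasi}, take $\mu=\max(\mu_1,\sqrt{\lambda_n+1})$ and $y_n=x_\mu$. Then combine \eqref{low}, \eqref{bern} and the inequality
\begin{equation}\label{duhamel}
\|S(t)\bv-e^{-\lambda_nt}\bv\|\leq t\|(A-\lambda_n)\bv\|.\qedhere
\end{equation}
\end{proof}

\section{Observability Estimates}

In this section $K\subset\Omega$ is compact and of positive Hausdorff dimension. For an observation $\cC$, define $h_n(\cC)$ by \eqref{hautus} with $|\cC\bv|$ in place of $\|\bv\|_K$. The first lemma removes a scalar measurement.

\begin{lemma}\label{remove}
Let $X$ be $Y_\mu$ or $L^2_\sigma(\Omega)$, let $0<\tau\leq1$ and $M\geq1$. Let $\cC$ be an observation such that $|\cC S(\cdot)\bv|\in L^1(0,1)$ for $\bv\in X$, and let $\cL$ be a linear functional on $X$. Assume that, for all $\bv\in X$,
\[
|\cL\bv|\leq M\|\bv\|,\qquad|\cC S(\tau)\bv|\leq M\|\bv\|,
\]
\begin{equation}\label{aug}
\|S(\tau)\bv\|\leq M\int_0^\tau\big(|\cC S(t)\bv|+|\cL S(t)\bv|\big)\,dt.
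\end{equation}
Then, whenever $\be_n\in X$ and $\bv\in X$,
\begin{equation}\label{coeff}
\min(1,h_n(\cC))\,|(\bv,\be_n)|\leq40M^4\tau^{-1}e^{4\lambda_n\tau}\int_0^{3\tau}|\cC S(t)\bv|\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_n$ and $h=\min(1,h_n(\cC))$, and let $I$ be the integral in \eqref{coeff}. By \eqref{aug} and the Hahn--Banach theorem, there are a function $k$ on $(0,\tau)$ with $|k|\leq M$ and a linear functional $\mathcal R$ on $X$ such that, for all $\bw\in X$,
\begin{equation}\label{hb}
e^{-\lambda\tau}(\bw,\be_n)=\cL\mathcal K\bw+\mathcal R\bw,\qquad|\mathcal R\bw|\leq M\int_0^\tau|\cC S(t)\bw|\,dt.
\end{equation}
Here $\mathcal K=\int_0^\tau k(t)S(t)\,dt$. This operator commutes with the semigroup, and
\begin{equation}\label{conv}
|\cC S(t)\mathcal K\bv|\leq MI\quad\text{for }0<t\leq2\tau.
\end{equation}

Let $\mathcal D=S(\tau)-e^{-\lambda\tau}$ and $0<t\leq\tau$. The field $\bw=S(t)\mathcal D\bv$ is orthogonal to $\be_n$, so \eqref{hb} gives $|\cL S(t)\mathcal D\mathcal K\bv|\leq2MI$. By \eqref{conv}, also $|\cC S(t)\mathcal D\mathcal K\bv|\leq2MI$. Applying \eqref{aug} to $\mathcal D\mathcal K\bv$, we see that $\by=S(\tau)\mathcal K\bv$ satisfies
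\[
\|\mathcal D\by\|\leq4M^2I.
\]
Thus $\by$ is an approximate eigenfield. More precisely, let $P$ be the orthogonal projection onto $X_n$, and put $\eta=8M^2\tau^{-1}e^{\lambda\tau}I$. Since
\[
|e^{-\lambda'\tau}-e^{-\lambda\tau}|\geq\tfrac12\tau e^{-\lambda\tau}\min(1,|\lambda'-\lambda|)\quad\text{for }\lambda'>0,
\]
we have $\|(1-P)\by\|\leq\eta$ and $\|(A-\lambda)P\by\|\leq\eta$.

Set $\bz=S(\tau)\by$. The definition of $h_n(\cC)$ and \eqref{conv} give
\[
h\|P\bz\|\leq\|(A-\lambda)P\bz\|+|\cC\bz|+|\cC S(\tau)(1-P)\by|\leq\eta+MI+M\eta.
\]
Hence $h\|\bz\|\leq4M\eta$. Finally, \eqref{hb} with $\bw=S(2\tau)\bv$ gives $e^{-3\lambda\tau}|(\bv,\be_n)|\leq M\|\bz\|+MI$. Therefore $h|(\bv,\be_n)|\leq5M^2e^{3\lambda\tau}\eta$, which is \eqref{coeff}.
\end{proof}

The last step of the next proof is the telescoping argument of \cite{Mi,PW}.

\begin{prop}\label{tele}
Let $\cC$ be an observation with $|\cC\bv|\geq\|\bv\|_K$. Assume that $h_n(\cC)\geq\exp(-N\lambda_n^{\gamma/2})$ for all $n$, where $1<\gamma<2$. Then for every $T>0$ and every $E\subset(0,T)$ of positive measure, the solutions of \eqref{stokes} satisfy
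\[
\|\bu(T)\|\leq N_E\int_E|\cC\bu(t)|\,dt.
\]
For $E=(0,T)$ and $T\leq1$, one can take $N_E=\exp(NT^{-\beta})$ with $\beta=\gamma/(2-\gamma)$.
\end{prop}

\begin{proof}
Let $\mu\geq\mu_1$ and $\tau=\mu^{\gamma-2}$. By \eqref{low} and \eqref{bern}, Lemma~\ref{remove} applies with $X=Y_\mu$, $\cL\bv=\rot\bv(x_\mu)$ and $M=e^{N\mu^\gamma}$. Sum \eqref{coeff} over the at most $N\mu^2$ indices with $\lambda_n\leq\mu^2$. This gives $\|\bv\|\leq e^{N\mu^\gamma}\int_0^{3\tau}|\cC S(t)\bv|\,dt$ on $Y_\mu$. By Lemma~\ref{time}, after enlarging $N$,
\begin{equation}\label{lowJ}
\|\bv\|\leq e^{N\mu^\gamma}\int_J|\cC S(t)\bv|\,dt\quad\text{for }\bv\in Y_\mu,\ J\subset(0,\tau),\ |J|\geq\tau/2.
\end{equation}

Let $0\leq t_1<t_2$ with $d=t_2-t_1\leq1$ and $|E\cap(t_1,t_2)|\geq3d/4$. Let $\Lambda$ be a large even integer and put $\mu=(\Lambda/d)^{1/(2-\gamma)}$. Then
\[
\tau=d/\Lambda,\qquad\mu^2d=\Lambda\mu^\gamma,\qquad\mu^\gamma=(\Lambda/d)^\beta.
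\]
Split the right half of $(t_1,t_2)$ into intervals of length $\tau$. One of them, $(t_0,t_0+\tau)$, meets $E$ in measure at least $\tau/2$. Let $\Pi$ be the orthogonal projection onto $Y_\mu$. For $t\geq t_1+d/2$, \eqref{adm} gives
\[
|\cC(1-\Pi)\bu(t)|\leq N\mu^2\|(1-\Pi)\bu(t-\mu^{-2})\|\leq N\mu^2e^{-\mu^2d/2}\|\bu(t_1)\|.
\]
Moreover, $\|\bu(t_2)\|\leq\|\Pi\bu(t_0)\|+e^{-\mu^2d}\|\bu(t_1)\|$. Applying \eqref{lowJ} to $\Pi\bu(t_0)$, we obtain
\[
\|\bu(t_2)\|\leq e^{N_1\mu^\gamma}\Big(\int_{E\cap(t_1,t_2)}|\cC\bu(t)|\,dt+e^{-\Lambda\mu^\gamma/2}\|\bu(t_1)\|\Big),
\]
with $N_1$ independent of $\Lambda$ and $d$. Fix $\Lambda\geq\max(\mu_1,2^{\beta+1}N_1)$, and set $\phi(d)=\exp(-N_1(\Lambda/d)^\beta)$. Then
\begin{equation}\label{step}
\phi(d)\|\bu(t_2)\|-\phi(d/2)\|\bu(t_1)\|\leq\int_{E\cap(t_1,t_2)}|\cC\bu(t)|\,dt.
\end{equation}

Let $t_*\in(0,T)$ be a density point of $E$. If $d_0$ is small, \eqref{step} applies to all the intervals $(t_*+2^{-k-1}d_0,\,t_*+2^{-k}d_0)$, $k\geq0$. Summing over $k$ gives
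\[
\phi(d_0/2)\|\bu(T)\|\leq\phi(d_0/2)\|\bu(t_*+d_0)\|\leq\int_E|\cC\bu(t)|\,dt.
\]
When $E=(0,T)$ and $T\leq1$, take $t_*=0$ and $d_0=T$ instead.
\end{proof}

We next estimate the measure of the set of bad positions.

\begin{lemma}\label{generic}
Suppose that $\overline{D_5}\subset\Omega$ and $K\subset\overline{D_1}$. Let $\mathcal U$ be the set of rigid motions with $|g(0)|<R/2$. There is $\mu_2$ such that, whenever $\mu\geq\mu_2$ and $\mu^2\geq\lambda_n+1$, the set
\[
Z=\{g\in\mathcal U:\ h_n(gK)\leq e^{-\mu\ell^7}\}
\]
has measure at most $\mu^{-4}$.
\end{lemma}

\begin{proof}
The set $Z$ is measurable, since $h_n(gK)$ is continuous in $g$.

\medskip
\noindent\emph{Step 1. A differential relation on $\Sigma_\mu$.} Let $\varphi$ lie in the complexification of $\Sigma_\mu$. By Lemma~\ref{analytic}, applied to its chain, $|\varphi|\leq e^{N\mu}\|\varphi\|$ in a complex ball of fixed radius $2r_0$ about the origin. By Lemma~\ref{spectral} on $D(0,r_0)$ and Taylor's formula, for every $m\geq1$,
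\[
\|\varphi\|\leq e^{N\mu}\Big(\max_{j+k<m}|\p^j\bar\p^k\varphi(0)|+2^{-m}\|\varphi\|\Big).
\]
Take $m=\lceil N_2\mu\rceil$ with $N_2$ so large that the last term is absorbed. Cauchy's estimates give $|\bar\p^m\varphi(0)|\leq e^{N\mu\ell}\|\varphi\|$. By the Hahn--Banach theorem there is an operator
\[
\mathcal Q=\bar\p^m-\sum_{j+k<m}q_{jk}\p^j\bar\p^k,\qquad\sum|q_{jk}|\leq e^{N\mu\ell},
\]
with constant coefficients, such that $(\mathcal Q\varphi)(0)=0$ for all $\varphi\in\Sigma_\mu$.

\medskip
\noindent\emph{Step 2. Comparison of two bad positions.} Suppose that $|Z|>\mu^{-4}$. For $g\in Z$, let $\bv^g\in X_n\subset Y_\mu$ be a minimizer for $h_n(gK)$, and let $V^g$ be its chain. Then
\begin{equation}\label{powers}
\|\mu^{-2j}(A^j-\lambda_n^j)\bv^g\|\leq je^{-\mu\ell^7}.
\end{equation}
Let $x_\mu$ be the point given by Proposition~\ref{key} for $K$, and fix $g_0\in Z$. For $g\in Z$ choose real $\alpha_0,\alpha_1$ with $\max(|\alpha_0|,|\alpha_1|)=1$ and
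\[
\alpha_0\rot\bv^{g_0}(g_0x_\mu)+\alpha_1\rot\bv^g(gx_\mu)=0.
\]
Equation \eqref{helm} is invariant under rigid motions. So, by \eqref{chainbound},
\[
V=(N\mu)^{-1}\big(\alpha_0V^{g_0}\circ g_0+\alpha_1V^g\circ g\big)\in\cV_\mu.
\]
By \eqref{chain}, \eqref{bern} and \eqref{powers}, $V$ satisfies \eqref{hyp}. Hence $|BV|\leq e^{-\mu\ell^3}$ on $D_2$.

Since $gD_2\supset D_1$, Lemma~\ref{spectral} gives $\sup_{D_2}|BV^g\circ g|\geq e^{-N\mu}$. Together with \eqref{chainbound}, this forces $|\alpha_0|\geq e^{-N\mu}$. Writing $W=BV^{g_0}$, we conclude that
\[
\big|W\circ g_0g^{-1}+(\alpha_1/\alpha_0)BV^g\big|\leq e^{N\mu-\mu\ell^3}\quad\text{on }D_1.
\]
The function on the left solves \eqref{helm}, and every component of $BV^g$ lies in $\Sigma_\mu$. By Lemma~\ref{analytic}, Cauchy's estimates and Step 1,
\begin{equation}\label{Qsmall}
\big|\mathcal Q(W\circ g_0g^{-1})(0)\big|\leq e^{-\mu\ell^3/2}\quad\text{for all }g\in Z.
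\end{equation}

\noindent\emph{Step 3. Averaging over rotations.} For $g_{b,\theta}(x)=b+e^{i\theta}x$, put
\[
F(b,\theta)=\mathcal Q(W\circ g_{b,\theta})(0)=e^{-im\theta}\bar\p^mW(b)-\sum_{j+k<m}q_{jk}e^{i(j-k)\theta}\p^j\bar\p^kW(b).
\]
By Lemma~\ref{analytic}, $F$ extends holomorphically to a fixed neighborhood of $Q=\overline{D_1}\times[0,2\pi]$ in $\mathbb C^3$, with $|F|\leq e^{N\mu\ell}$. The map $g\mapsto g_0g^{-1}$ preserves the Haar measure and sends $\mathcal U$ into $Q$. By \eqref{Qsmall} and Lemma~\ref{two}$(b)$, we get $|F|\leq e^{-c\mu\ell^2}$ on $Q$.

The frequency $-m$ in $\theta$ occurs only in the first term of $F$. Therefore $|\bar\p^mW|\leq e^{-c\mu\ell^2}$ on $D_1$. This function also solves \eqref{helm}, so Lemma~\ref{analytic} and Cauchy's estimates give
\[
|\Delta^mW|=4^m|\p^m\bar\p^mW|\leq e^{N\mu\ell-c\mu\ell^2}\quad\text{on }D(0,R/2).
\]
The first component of $\Delta^mW$ is $\mu^{-2}\Delta^m\rot\bv^{g_0}\in\Sigma_\mu$. Its norm is at least $\mu^{-2}\lambda_1^{m+1/2}\geq e^{-N\mu}$. For large $\mu$, this contradicts Lemma~\ref{spectral}.
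\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
$(ii)$ Apply Proposition~\ref{tele} with $\cC\bv=\bv|_K$. As $\gamma$ ranges over $(1,2)$, the exponent $\beta$ ranges over $(1,\infty)$.

$(iv)$ By \eqref{quasi}, the observation $\cC\bv=(\bv|_K,\rot\bv|_K)$ satisfies the hypothesis of Proposition~\ref{tele} for every $\gamma\in(1,2)$.

$(iii)$ The set of $g$ with $gK\subset\Omega$ is open, and it suffices to work near each of its points. Replacing $K$ by a copy, we may work near the identity. Place the origin in $\operatorname{supp}\sigma$, choose $R$ with $\overline{D_5}\subset\Omega$, and apply Lemma~\ref{generic} to $K_0=K\cap\overline{D_1}$.

Letting $\mu\to\infty$ with $n$ fixed shows that $h_n(gK_0)>0$ for almost every $g\in\mathcal U$. Next take $\mu=\sqrt{\lambda_n+1}$. Since $\sum\lambda_n^{-2}<\infty$, the Borel--Cantelli lemma shows that, for almost every $g\in\mathcal U$,
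\[
h_n(gK_0)\geq\exp\big(-N_g\sqrt{\lambda_n}\,\log^7(2+\lambda_n)\big)\quad\text{for all }n.
\]
As $h_n(gK)\geq h_n(gK_0)$, this proves \eqref{H} for $gK$.

$(i)$ Write $q_n(\bv)=\|(A-\lambda_n)\bv\|+\|\bv\|_K$, and let $\bv_n$ be a minimizer in \eqref{hautus}. Suppose first that \eqref{obs} holds. Apply it to $S(t)\bv_n$ and use \eqref{bern} and \eqref{duhamel}. This gives
\[
e^{-(\lambda_n+1)T}\leq N\lambda_nh_n(K)\quad\text{for all }n,
\]
and so $T_0(K)\leq T$.

For the converse, we first find a scalar measurement that works at all frequencies. Following Bang \cite{Ba}, choose signs $\epsilon_n$ that maximize the norm of $\bw=\sum\epsilon_nn^{-2}\bv_n$. A maximum exists by compactness. Changing one sign cannot increase the norm, and therefore
\[
|(\bv_n,\bw)|\geq n^{-2}\quad\text{for all }n,\qquad\|\bw\|\leq2.
\]
Fix $\gamma\in(1,2)$, and let $M_n=\exp(N\lambda_n^{\gamma/2})$ be the constant in \eqref{quasi}. Let $\bv\in X_n$ be a unit field with $q_n(\bv)\leq n^{-2}/(16M_n)$. Choose $\alpha_0,\alpha_1$ with $\max(|\alpha_0|,|\alpha_1|)=1$ such that $\rot(\alpha_0\bv+\alpha_1\bv_n)$ vanishes at $y_n$. Since $q_n(\bv_n)\leq q_n(\bv)$, \eqref{quasi} gives
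\[
\|\alpha_0\bv+\alpha_1\bv_n\|\leq n^{-2}/8.
\]
Hence $|\alpha_1|\geq7/8$ and $|(\bv,\bw)|\geq n^{-2}/2$. It follows that the observation $\cC'\bv=(\bv|_K,(\bv,\bw))$ has $h_n(\cC')\geq n^{-2}/(16M_n)$.

Thus Proposition~\ref{tele} applies to $\cC'$. With \eqref{half}, it shows that for each $\tau\in(0,1]$ the hypotheses of Lemma~\ref{remove} hold with $X=L^2_\sigma(\Omega)$, $\cC\bv=\bv|_K$, $\cL\bv=(\bv,\bw)$ and some $M=M(\tau)$.

Now let $T>T_0(K)$, and choose $\tau$ with $T_0(K)+6\tau<T$. By \eqref{T0}, $\min(1,h_n(K))\geq ce^{-(T_0(K)+\tau)\lambda_n}$ for all $n$. Then \eqref{coeff} gives
\[
\|\bu(T)\|\leq\sum_ne^{-\lambda_nT}|(\bu(0),\be_n)|\leq N\sum_ne^{-\tau\lambda_n}\int_0^{3\tau}\|\bu(t)\|_K\,dt.
\]
The series converges and $3\tau<T$, so \eqref{obs} holds.
\end{proof}

\section{Applications}

\subsection{Broken Lines and Circles}\label{examples}

\begin{corollary}
If a compact set $K\subset\Omega$ contains two non-collinear segments with a common endpoint, then $K$ satisfies \eqref{H}.
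\end{corollary}

\begin{proof}
We may assume that $K$ is the union of the two segments. Let $y$ be their common endpoint. Let $\bv\in X_n$ be a unit field with $q=\|(A-\lambda_n)\bv\|+\|\bv\|_K\leq1$. By \eqref{chainbound}, the second derivatives of $\bv$ on $K$ are bounded by $N\lambda_n^2$. Taylor's formula along each segment then gives $|\nabla\bv(y)|\leq N\lambda_n^2\sqrt q$. By \eqref{bern}, $|\nabla\rot\bv|=|A\bv|\leq N\lambda_nq$ on $K$. Integrating along the segments, we get $\|\rot\bv\|_K\leq N\lambda_n^2\sqrt q$. Now \eqref{quasi} gives $1\leq\exp(N\lambda_n^{\gamma/2})\sqrt q$ for each $\gamma\in(1,2)$.
\end{proof}

\begin{corollary}
Let $\Omega$ be the unit disc, let $K_r=\{|x|=r\}$ with $0<r<1$, and let $j_k$ be the positive zeros of the Bessel function $J_0$. If $J_1(j_kr)=0$ for some $k$, then $T_0(K_r)=+\infty$. Otherwise
\begin{equation}\label{bessel}
T_0(K_r)=\limsup_{k\to\infty}\frac1{j_k^2}\log\frac1{|J_1(j_kr)|}.
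\end{equation}
Every value in $[0,+\infty]$ is attained for some $r$.
\end{corollary}

\begin{proof}
Use the eigenfunctions $J_m(\sqrt\lambda|x|)\cos m\theta$ and $J_m(\sqrt\lambda|x|)\sin m\theta$. Eigenvalues with the same angular factor differ by more than $2$, so each factor occurs at most once in $X_n$. The corresponding eigenfields are orthogonal in $L^2(K_r)$, and $\|\be_k\|_{K_r}\leq N\|\be_k\|_{L^2(K_r)}$. Hence
\[
c\min_{|\lambda_k-\lambda_n|\leq1}\|\be_k\|_{K_r}\leq h_n(K_r)\leq\|\be_n\|_{K_r}.
\]
If $m\geq1$, the stream function of $\be_k$ vanishes somewhere on $K_r$. So $\|\rot\be_k\|_{K_r}\leq2\pi\lambda_k\|\be_k\|_{K_r}$, and \eqref{quasi} gives $\|\be_k\|_{K_r}\geq\exp(-N\lambda_k^{3/4})$. If $m=0$, the eigenvalue is some $j_k^2$, and the speed on $K_r$ is $|J_1(j_kr)|/(\sqrt\pi|J_1(j_k)|)$. Since $|J_1(j_k)|$ is comparable to $j_k^{-1/2}$, the first two assertions follow. In particular, $+\infty$ is attained.

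Let $T\in[0,\infty)$. Put $f_k(r)=|J_1(j_kr)|$ for $r\in[\frac12,\frac34]$, and $\varepsilon_k=\exp(-Tj_k^2-j_k^{3/2})$. The function $f_k$ is $j_k$-Lipschitz and has $O(k)$ zeros. By the asymptotics of $J_1$ and $J_1'$, for large $k$ it vanishes in each interval of length $N/j_k$, and $\max_If_k\geq cj_k^{-1/2}|I|$ on each interval $I$. Since $\varepsilon_{k-1}/\varepsilon_k\geq\exp(cj_k^{1/2})$, for large $k'$ we have
\begin{equation}\label{room}
\max_If_k>2\varepsilon_k\quad\text{whenever }k>k'\text{ and }|I|\geq\varepsilon_{k'}/j_{k'}.
\end{equation}
Take $k_0$ large, and a closed interval $I_0$ of length $\varepsilon_{k_0}/j_{k_0}$ free of zeros of $f_1,\dots,f_{k_0}$. Suppose that $|I_i|\geq\varepsilon_{k_i}/j_{k_i}$. Let $k=k_{i+1}$ be the first index after $k_i$ with $\min_{I_i}f_k<\varepsilon_k$. By \eqref{room}, there is a closed interval $I_{i+1}\subset I_i$ of length at least $\varepsilon_k/j_k$ on which $\varepsilon_k\leq f_k\leq2\varepsilon_k$.

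A point $r\in\bigcap I_i$ has $f_k(r)>0$ for all $k$, $f_k(r)\geq\varepsilon_k$ for $k>k_0$, and $f_k(r)\leq2\varepsilon_k$ infinitely often. By \eqref{bessel}, $T_0(K_r)=T$.
\end{proof}

\subsection{The Heat Equation with Its Gradient Observed}

\begin{corollary}\label{heat}
Let $\Omega\subset\mathbb R^2$ be a bounded $C^3$ domain, not necessarily simply connected. Let $K\subset\Omega$ be compact and of positive Hausdorff dimension, and let $E\subset(0,T)$ have positive measure. There is $N$ such that every solution of the Dirichlet heat equation with $\psi(0)\in L^2(\Omega)$ satisfies
\[
\|\psi(T)\|\leq N\int_E\big(\|\psi(t)\|_K+\|\nabla\psi(t)\|_K\big)\,dt.
\]
\end{corollary}

\begin{proof}
Simple connectedness was used only to identify $L^2_\sigma(\Omega)$ with $\curl H^1_0(\Omega)$. So Sections 2--4 remain valid on the latter space. Starting from a small positive time, we may assume that $\psi(0)\in H^1_0(\Omega)$.

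For $\bv=\curl\psi$, put $\cC\bv=(\bv|_K,\psi|_K)$. If $\bv\in X_n$, then $\rot\bv-\lambda_n\psi$ is the stream function of $(A-\lambda_n)\bv$. By \eqref{bern},
\[
\|\rot\bv\|_K\leq\lambda_n\|\psi\|_K+N\lambda_n\|(A-\lambda_n)\bv\|.
\]
By \eqref{quasi}, Proposition~\ref{tele} applies to $\cC$. Poincar\'e's inequality finishes the proof.
\end{proof}

\subsection{Null Controllability and the Bang-bang Property}

We return to a simply connected $\Omega$. A control on $K$ is an element $\bff$ of the dual of $L^1(0,T;C(K;\mathbb R^2))$. It is a weak-$*$ measurable family of vector measures $\bff(t)$ on $K$, and its norm $\|\bff\|_\infty$ is the essential supremum of the total variations $|\bff(t)|$. The solution of \eqref{stokes} with force $\bff$ and initial value $\bu_0$ is defined by
\begin{equation}\label{trans}
(\bu(t),\bv)=(\bu_0,S(t)\bv)+\int_0^t\langle\bff(t'),S(t-t')\bv\rangle\,dt'\quad\text{for all }\bv\in L^2_\sigma(\Omega).
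\end{equation}
By \eqref{half}, this defines $\bu(t)\in L^2_\sigma(\Omega)$, and $\bu(t)\to\bu_0$ as $t\to0$.

\begin{corollary}\label{null}
Let $K\subset\Omega$ be compact and of positive Hausdorff dimension. The system is null controllable by controls on $K$ in each time $T>T_0(K)$, and in no time $T<T_0(K)$. If \eqref{H} holds and $E\subset(0,T)$ has positive measure, then each $\bu_0$ is steered to zero at time $T$ by a control which vanishes for $t\notin E$ and has $\|\bff\|_\infty\leq N\|\bu_0\|$.
\end{corollary}

\begin{proof}
Suppose that \eqref{obsE} holds for the set $T-E$. Then
\[
\chi_E\,S(T-\cdot)\bv|_K\longmapsto-(\bu_0,S(T)\bv)
\]
is a functional of norm at most $N\|\bu_0\|$ on a subspace of $L^1(0,T;C(K;\mathbb R^2))$. Extend it by the Hahn--Banach theorem and multiply by $\chi_E$. By \eqref{trans}, the result is a null control.

Conversely, if every $\bu_0$ has a null control, then $|(\bu_0,S(T)\bv)|\leq N(\bu_0)\int_0^T\|S(t)\bv\|_K\,dt$ for all $\bv$. The uniform boundedness principle gives \eqref{obs}. It remains to apply Theorem~\ref{main}.
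\end{proof}

The last result follows by the argument of \cite{Wa}, which is also used in \cite{LZ}.

\begin{corollary}
Let $K\subset\Omega$ be a compact set of positive Hausdorff dimension satisfying \eqref{H}. Let $\bu_0\neq0$ and $M>0$. Among the controls on $K$ with $\|\bff\|_\infty\leq M$, there is one that steers $\bu_0$ to zero in the least time $T_M$. Every such control has $|\bff(t)|=M$ for almost every $t\in(0,T_M)$.
\end{corollary}

\begin{proof}
Null controls with $\|\bff\|_\infty\leq M$ exist, by the decay of $S(t)\bu_0$ and Corollary~\ref{null}. An optimal one is a weak-$*$ limit of a minimizing sequence, as one sees from \eqref{trans} with $\bv=\be_n$.

Suppose that an optimal $\bff$, with trajectory $\bu$, has $|\bff(t)|\leq M-\varepsilon$ on a set $E\subset(t_0,T_M)$ of positive measure, where $t_0,\varepsilon>0$. For small $d\in(0,t_0)$, the field $\bz=\bu_0-\bu(d)$ is small. By Corollary~\ref{null}, a control $\bff_1$ that vanishes outside $E$ and has $\|\bff_1\|_\infty\leq\varepsilon$ steers $S(t_0-d)\bz$ at time $t_0$ to zero at time $T_M$. Then $(\bff+\bff_1)(\cdot+d)$ has norm at most $M$ and steers $\bu_0$ to zero in time $T_M-d$. This is a contradiction.
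\end{proof}

\section{Appendix}

\begin{proof}[\bf Proof of Lemma~\ref{two}]
$(a)$ Let $\nu$ be the equilibrium measure of $Z$. By Frostman's theorem \cite{Ra}, $\int\log|z-w|^{-1}d\nu(w)\leq\log(1/\delta)$ everywhere. The Green function of $O$ is at most $\log(\operatorname{diam}O/|z-w|)$, and it is at least $c$ on $Q\times Q$. So the Green potential $G_\nu$ of $\nu$ satisfies $G_\nu\leq N\log(1/\delta)$ in $O$ and $G_\nu\geq c$ on $Q$. The function
\[
\log\frac{|F|}M+\frac{L\,G_\nu}{N\log(1/\delta)}
\]
is nonpositive on $Z$ and subharmonic in $O\setminus Z$. Its upper limits at $Z$ and at $\p O$ are nonpositive. By the maximum principle it is nonpositive in $O$, which gives the claim.

$(b)$ Fix $y\in Q$. In polar coordinates about $y$, some line through $y$ meets $Z$ in a set of length at least $c\delta$. Parametrize the chord of $Q$ on this line affinely by $[0,1]$. Then $F$ becomes a holomorphic function in a fixed convex neighborhood of $[0,1]$. It is bounded by $Me^{-L}$ on a compact subset of $[0,1]$ whose length, and hence capacity, is at least $c\delta$. Apply $(a)$.
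\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{frostman}]
By Frostman's lemma \cite{Ma}, there are $s\in(0,1)$ and a probability measure $\sigma$ on $K$ with $\sigma(D(x,r))\leq Nr^{2s}$. This implies \eqref{fr1}.

For each $k\geq0$, discard the dyadic squares of side $2^{-k}$ whose measure is below $c_18^{-k}$. The total discarded mass is at most $Nc_1\sum_k4^k8^{-k}$, which is below $1/2$ for small $c_1$. Let $K'$ be a compact subset of positive measure of what remains of $K$. For $x\in K'$ and $r\leq1$ we have $\sigma(D(x,r))\geq cr^3$. Let $\nu$ be the normalized restriction of $\sigma$ to this disc. By Jensen's inequality and \eqref{fr1}, its logarithmic potential is at most $s^{-1}\log(Nr^{-3})$. The same bound holds for its energy, and \eqref{fr2} follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{analytic}]
As in \cite{JL}, add a variable and put
\[
\widetilde V(y,t)=\sum_{k\geq0}\frac{(\mu t)^{2k}}{(2k)!}B^kV(y).
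\]
This function is harmonic in $D(x,\rho)\times\mathbb R$, and $|\widetilde V(y,t)|\leq e^{2\mu|t|}|V(y)|$. A function harmonic in a ball of radius $\rho$ in $\mathbb R^3$ extends holomorphically to the concentric complex ball of radius $c\rho$. There it is bounded by $N\rho^{-3/2}$ times its $L^2$ norm on the real ball. This follows from the Poisson formula, which also holds for functions with values in a Hilbert space. Restricting to $t=0$ gives the result.
\end{proof}

\end{document}
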